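\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\Do}{\mathrm{do}}

\begin{document}

\title{Abstainers Are Enough to Confound Homophily and Contagion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give an elementary proof of the theorem of Shalizi and Thomas that social
  contagion is not nonparametrically identifiable under latent homophily.
  Suppose that some people never engage in a behavior, and befriend only their
  own kind.  A rule telling them to imitate any friend who engages in it is
  then never triggered.  Adding the rule changes the effect of contagion and
  leaves the data as they were.  This is the whole argument, for any number of
  people and time steps and any type of outcome.  The same device shows that
  identification fails at every model whose tie probabilities are bounded away
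  from one.  Short calculations also cover asymmetric ties and linear models.
\end{abstract}

\tableofcontents

\section{Introduction: ``But none of my friends would ever jump!''}

Friends behave alike.  How much of the resemblance is due to their influence on
each other, and how much to the traits that brought them together?  Ida has
never jumped off a bridge.  She is a cautious person, and she picks cautious
friends, such as Jonas, who has never jumped either.  Here are two accounts of
her:
\begin{enumerate}
\item Ida pays no attention to what her friends do.
\item Ida would follow any friend off a bridge, but the occasion never arises.
\end{enumerate}
The accounts disagree about what would happen if Jonas were made to jump.  They
agree about everything that happens when he is left alone.

The purpose of this paper is to point out that this story proves the main
theorem of \citet{ST}: under latent homophily, neither the size nor the
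presence of a contagion effect is nonparametrically identifiable.\footnote{We
  use their definition.  Write $P(M)$ for the distribution of the observables
  under a model $M$.  A quantity $\theta$ is identifiable in a class of models
  if $P(M)=P(M')$ implies $\theta(M)=\theta(M')$ within the class.
  ``Nonparametrically'' means that the class is not restricted to a
  finite-dimensional family.}  The proof, in Section \ref{sec:main}, is a
single induction, and uses no graphical calculus and no outside result.

Nothing after that section is needed for the theorem.  Sections \ref{sec:asym}
and \ref{sec:linear} treat two accompanying claims of Shalizi and Thomas, on
asymmetry and on linearity.  Section \ref{sec:generic} shows in what sense the
failure is generic, Section \ref{sec:remains} says what it leaves possible, and
Section \ref{sec:conclusion} concludes.

\subsection{Notation and Conventions}

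There are $n\geq 2$ people and times $0,\ldots,T$, with $T\geq 1$.  Person $i$
has latent traits $X_i$, observed traits $Z_i$, and outcomes $Y_i(t)$.  We write
$A_{ij}=1$ if $i$ names $j$ as a friend, and $A_{ij}=0$ otherwise.  A {\em
  model} generates these as follows.
\begin{itemize}
\item The pairs $(X_i,Z_i)$ are drawn independently.
\item Given the traits, the ties are drawn independently.  The probability
  $p_{ij}$ that $A_{ij}=1$ is a function of the traits of $i$ and $j$.
\item $Y_i(t)$ is a function of $i$'s traits, $i$'s earlier outcomes, an
  independent noise term and, for $t\geq 1$, the list of $i$'s friends with
  their outcomes at time $t-1$.
\end{itemize}
The model is {\em contagion-free} if that list is never used.  It has {\em
  latent homophily} if $p_{ij}$ depends on both $X_i$ and $X_j$, and every
$Y_i(t)$ depends on $X_i$.  The observer is given $P(M)$, the entire joint
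distribution of $(A,Z,Y)$.

Outcomes may be categorical or metric.  Fix a set $B$ of outcome values, which
we call {\em jumping}, and values $y\in B$ and $y'\notin B$.  The effect of
contagion from $j$ to $i$ at time $t$ is
\begin{align*}
\theta_{ij}(t) ={}& \Pr\big(Y_i(t)\in B \mid A_{ij}=1,\ \Do(Y_j(t-1)=y)\big)\\
 &- \Pr\big(Y_i(t)\in B \mid A_{ij}=1,\ \Do(Y_j(t-1)=y')\big),
\end{align*}
where $\Do$ overwrites one variable and leaves all other equations and all
noise terms alone.  This is a direct effect, since no variable lies between
$Y_j(t-1)$ and $Y_i(t)$.  It vanishes in a contagion-free model.\footnote{There
  is no effect without a tie, so the effect averaged over tied and untied pairs
  is $\theta_{ij}(t)\Pr(A_{ij}=1)$.  The second factor is observable, and so
  our results apply equally to that average.}

\section{How Contagion Can Hide Behind Homophily}

\citet{ST} argue from a causal graph.  Conditioning on the tie opens the path
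\[
Y_j(t-1)\leftarrow X_j\rightarrow A_{ij}\leftarrow X_i\rightarrow Y_i(t),
\]
and no observed variable closes it.  For the step from this $d$-connection to
non-identifiability they refer to \citet[\S 3.5]{Pearl}.  That step has content,
since the front-door criterion identifies some effects in spite of an open
confounding path.  General graphical proofs of non-identifiability end by
constructing two models that the data cannot tell apart \citep{SP}.

The closest later work we know takes the theorem from Shalizi and Thomas and
asks what can be learned despite it.  \citet{VG11} write the joint history of a
tied pair as a mixture over latent traits, note how flexible this mixture is
when the dynamics may change with time, and derive tests for the case where they
may not.  \citet{VG13} and \citet{Clark} bound the effect, and Clark defines it
among tied pairs, as we do.

We go straight to the two models.  The idea of altering responses which the data
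never call upon is borrowed: it underlies the worst-case bounds of
\citet{Manski}, and our abstainers resemble the never-takers of \citet{AIR}.
What we add is the observation that homophily can shield such responses
throughout a network, while respecting the requirement that influence travel
only along ties.

\subsection{The Data Do Not Determine the Effect of Contagion}
\label{sec:main}

\begin{theorem}[Shalizi and Thomas]\label{thm:main}
  Contagion effects are not nonparametrically identifiable under latent
  homophily.  Specifically, for every $n$, $T$, $B$, $y$ and $y'$ there are
  models $M_0$ and $M_1$ with latent homophily such that $P(M_0)=P(M_1)$, the
  model $M_0$ is contagion-free, and in $M_1$ we have $\theta_{ij}(t)>0$ for
  all $i\neq j$ and $1\leq t\leq T$.
\end{theorem}

\begin{proof}
  Let the $X_i$ be fair coins, and call $i$ an {\em abstainer} if $X_i=1$.  Let
  $M_0$ be any contagion-free model with latent homophily in which abstainers
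  never jump, never name non-abstainers, and name each other with positive
  probability.  (For instance, let all other ties have probability $1/2$, let
  abstainers always do $y'$, and let everyone else start at $y$ or $y'$ by a
  coin toss and switch with probability $1/3$ at each step.)  Form $M_1$ by
  adding one overriding rule:
  \begin{center}
    {\em An abstainer with a friend who jumped at time $t-1$ does $y$ at time
      $t$.}
  \end{center}

  Run both models on the same traits, ties and noise.  No abstainer jumps at
  time $0$.  If none jumps at time $t-1$, then none has a friend who jumped, so
  the rule is idle and none jumps at time $t$.  The rule is therefore never
  used, and the two models produce identical data.

  Now suppose $A_{ij}=1$ in $M_1$, and set $Y_j(t-1)$ to $y$ or to $y'$.  If $i$
  is not an abstainer, the choice has no effect on $Y_i(t)$.  If $i$ is an
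  abstainer, $i$ jumps under $y$ and does not under $y'$.  Hence
  $\theta_{ij}(t)=\Pr(X_i=1\mid A_{ij}=1)>0$.
\end{proof}

The instance in parentheses is homophilous in the everyday sense: like pairs
are tied with probability $1/2$, and unlike pairs with probability $1/4$ on
average.  Everyone obeys the same equations, which do not change with time, and
both the trait and the previous outcome affect the present one.  The effect is
$0$ in one model and $1/3$ in the other.  Nor is there any gap in the data.
With positive probability nobody is an abstainer, so every network and every
array of $y$'s and $y'$'s occurs with positive probability.

The extensions listed by Shalizi and Thomas need no further argument.
Conditioning on $Y_i(t-1)$, $Y_j(t)$, the $Z$'s or third parties cannot help,
because the whole joint distribution is the same in both models.  The freedom in
$M_0$ allows outcomes to be continuous, and to depend on any number of their own
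lags, or on none.  It allows $Z$ to be correlated with $X$ and to affect both
ties and outcomes.  Permitting ties or traits to vary over time gives a larger
class of models, which still contains $M_0$ and $M_1$.\footnote{The trait need
  not act at all times, either.  For the conclusion at a single $t$, forbid
  abstainers to jump only at $t-1$ and $t$, and add the rule only at $t$.  If
  the trait may act only at one earlier time $t_0$, let exactly the
  non-abstainers jump at $t_0$, and let everyone repeat their outcome
  thereafter.  For $t>t_0$ the rule can then be addressed to those who did not
  jump at $t-1$, without mention of $X$.  This last variant gives up full
  support.}

\subsection{Asymmetric Ties Do Not Help}
\label{sec:asym}

\citet{CF} took it as evidence of influence that a named friend predicts the
namer better than the reverse, and that mutual friends predict each other best
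of all.  By Theorem \ref{thm:main}, every such statistic has the same
distribution under $M_0$ as under $M_1$.  \citet{ST} showed by simulation that
the pattern can arise without contagion.  With abstainers one can check this by
hand.

Keep the ties of our instance, put $y=1$ and $y'=0$, and let non-abstainers
toss a fresh fair coin at each time.  Given $A_{ij}=1$ and $A_{ji}=0$, the pair
$(X_i,X_j)$ equals $(0,0)$, $(1,1)$ or $(0,1)$ with probabilities $1/4$, $1/4$
and $1/2$.  So at any two times $i$ jumps with probability $3/8$, $j$ with
probability $1/8$, and both with probability $1/16$.  The covariance is $1/64$,
and the variances are $15/64$ and $7/64$.  Given a mutual tie, the pair is
$(0,0)$ or $(1,1)$ with equal probability, so the covariance is $1/16$ and both
variances are $3/16$.  The slopes for regressing one person's outcome on the
other's previous outcome are thus
\[
\underbrace{1/3}_{\text{mutual friends}} \;>\;
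\underbrace{1/7}_{\text{namer on named}} \;>\;
\underbrace{1/15}_{\text{named on namer}} ,
\]
in a model where nobody influences anybody.

\subsection{Neither Does Linearity}
\label{sec:linear}

Abstainers involve zero probabilities at the latent level.  The nonparametric
class permits these, but the theorem does not depend on them.  Here is a pair of
models with no such zeros.  It also bears out the remark of Shalizi and Thomas
that linear equations with independent noise need not restore identification.

Take $n=2$, $T=1$ and $X_i=(S_i,G_i)$, with all coordinates independent standard
Gaussians.  For $\{i,j\}=\{1,2\}$ let $p_{ij}=\exp(-(G_i-S_j)^2/2)$, and put
\begin{align*}
Y_i(0) &= S_i+N_i, &
Y_i(1) &= \alpha Y_i(0)+H_i+\eta_i,
\end{align*}
where $H_i = G_i+\beta A_{ij}\,(Y_j(0)-3G_i)$.  The noise terms are independent
centered Gaussians, and $N_i$ has variance $1/3$.  For each value of the ties
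these equations are linear, and $\beta$ is the coefficient of contagion.

We claim that $\beta=0$ and $\beta=2/3$ give the same observable distribution.
The two triples $(A_{ij},Y_j(0),H_i)$ are independent of each other and of the
$\eta$'s, so it suffices to compare the distributions of one triple.  When
$A_{ij}=0$ it does not involve $\beta$.  Given $A_{ij}=1$, the density of
$(G_i,S_j)$ is proportional to $\exp(-[g^2+s^2+(g-s)^2]/2)$, which is Gaussian
with variances $2/3$ and covariance $1/3$.  Then $Y_j(0)$ has variance $1$ and
covariance $1/3$ with $G_i$, so $R=G_i-Y_j(0)/3$ is a centered Gaussian
independent of $Y_j(0)$.  Finally, $H_i=Y_j(0)/3+R$ when $\beta=0$, and
$H_i=Y_j(0)/3-R$ when $\beta=2/3$.  The symmetry of $R$ proves the
claim.\footnote{Here the tie alters the coefficient on the trait.  The remark
  about linear models must allow this, or else refer to data on tied pairs
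  only.  If $Y_i(1)=\alpha Y_i(0)+\gamma\cdot X_i+\beta A_{ij}Y_j(0)+\eta_i$ for
  tied and untied pairs alike, and $Y_j(0)$ is centered, then independence gives
  $E[Y_i(1)Y_j(0)]=\beta E[A_{ij}Y_j(0)^2]$.  This identifies $\beta$ whenever
  the last expectation is positive and finite.}

\section{How Abstainers Can Be Hidden in Other Models}
\label{sec:generic}

One pair of models settles identifiability, but it leaves room for hope that the
pair is exceptional.  It is not.  Abstainers can be slipped into a given model,
with or without contagion, and leave no trace in the data.

\begin{theorem}\label{thm:generic}
  Let $M$ be any model whose tie probabilities are all at most $1-\epsilon$, for
  some $\epsilon>0$, and suppose $\Pr(A_{ij}=1)>0$.  For each $1\leq t\leq T$
  there is a model with the same observable distribution as $M$ and a different
  value of $\theta_{ij}(t)$.
\end{theorem}

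\begin{proof}
  First we find an event $D$, determined by $j$'s traits, on which $j$ does not
  jump at $t-1$.  Write $A_{jk}=\mathbf{1}\{U_{jk}\leq p_{jk}\}$, with the
  $U_{jk}$ independent and uniform on $[0,1]$.  Count these variables, and $j$'s
  outcome noise, as part of $X_j$.\footnote{Treating noise as a latent response
    type is standard; see \citet{BP}.}  Let $L$ be the event that
  $U_{jk}>1-\epsilon$ for all $k\neq j$.  It has positive probability and is
  independent of $A_{ij}$.  On $L$, person $j$ names nobody, so $j$'s traits
  determine all of $j$'s outcomes.  Exchanging $B$ with its complement and $y$
  with $y'$ leaves $\theta_{ij}(t)$ unchanged, so we may assume that
  \[
  D=L\cap\{Y_j(t-1)\notin B\}
  \qquad\text{satisfies}\qquad \Pr(D\mid A_{ij}=1)>0 .
  \]

  Next, add to $X_i$ an independent bit $F$ with $\Pr(F=1)=\epsilon$.  Keep
  $p_{ij}$ on $D$, and off $D$ replace it by $p_{ij}(1-F)/(1-\epsilon)$, which is
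  at most $1$.  Averaging over $F$ gives back $p_{ij}$, and $F$ enters nowhere
  else, so the joint distribution of all the other variables is unchanged.  But
  now, if $F=1$, then $i$ can name $j$ only on $D$.

  Finally, for $c\in\{y,y'\}$, form $M_c$ by adding the rule that $Y_i(t)=c$
  whenever $F=1$, $A_{ij}=1$ and $Y_j(t-1)\in B$.  The rule is never used, so
  $P(M_c)=P(M)$.  Under $\Do(Y_j(t-1)=y')$ it is still idle.  Under
  $\Do(Y_j(t-1)=y)$ it applies exactly when $F=1$ and $A_{ij}=1$, and then $i$
  jumps in $M_y$ but not in $M_{y'}$.  The effects in these two models therefore
  differ by
  \[
  \Pr(F=1\mid A_{ij}=1)=\epsilon\Pr(D\mid A_{ij}=1)>0 ,
  \]
  and at least one of them differs from the effect in $M$.
\end{proof}

The construction removes no dependence on the traits, so the new model has
latent homophily if $M$ does.

\section{What Can Still Be Learned}
\label{sec:remains}

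Theorem \ref{thm:generic} says that the data do not fix the value of the effect.
It does not say that they can always be explained without contagion.  In a
contagion-free model the histories of different people are independent, provided
that we do not condition on the network, so dependence between histories rules
such models out.  This is the idea behind the random-halves test of
\citet[\S 4.1]{ST}.  Our $M_1$ shows that the test cannot detect all contagion,
since its histories are independent too.

Bounds also remain available \citep{VG13,Clark}, as does estimation under
stronger assumptions.  For example, \citet{MS} combine an additive model for the
outcomes with network models from which the latent traits can be recovered.  Any
assumption that restores identification must exclude one of each pair of models
constructed above.

\section{Conclusion: Influence That Is Never Exercised}
\label{sec:conclusion}

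A contagion effect describes how people would respond to conduct that their
friends might have shown.  Under homophily, the traits that govern the response
also help choose the friends, and so help decide which conduct is ever
encountered.  The people most open to an example can be exactly those who are
never shown it.  A claim to have measured contagion from observational data
therefore needs some reason, beyond those data, to think that this has not
happened.

\end{document}
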